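\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Lin}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{On the Actual Inefficiency of Efficient Cost Sharing:\\ Tight Bounds for Pure Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barzanti and Mastroleo observed that a negotiation method which is Pareto efficient for the declared utilities can be inefficient for the true ones, when mutually informed parties must declare utilities from a restricted model. We determine how large this loss can be in a basic negotiation: $n$ parties choose the size of a common project and share its convex cost. True valuations of the project are linear, declared valuations are linear or concave, and all their slopes lie in $[0,1]$. The method must always return a settlement which is efficient and individually rational for the declarations.

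We consider the fraction of the optimal true surplus that the best such method keeps in its best pure Nash equilibrium, in the worst case over costs and true valuations. This fraction is exactly $1/9$ for three parties. It is zero for two parties, and zero for every fixed $n\geq4$. The impossibility results allow arbitrary side messages, while the three-party method needs one extra number from each party.

If both true and declared valuations range over the concave ones, the fraction is zero for three parties too. For mixed and coarse correlated equilibria we prove that it is at most $e^{-n+O(\sqrt n)}$. Finally, for linear true valuations, a fully efficient equilibrium can be recovered if the method may be inefficient for the declarations, or if the parties may declare a concern for the total payment.
\end{abstract}

\noindent{\bf Keywords.} Negotiation, Pareto Efficiency, Mutual Information, Manipulation, Cost Sharing, Price of Stability.

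\tableofcontents
\newpage

\begin{flushright}
\emph{\scriptsize Two neighbours may agree to drain a meadow, which they possess in common;\\ because 'tis easy for them to know each other's mind. (David Hume)}
\end{flushright}
\vspace{1cm}

\section{Introduction}\label{Sec1}

A mediator can make a settlement efficient only for the preferences which the parties declare. When the parties know each other they have reasons to declare something false, and the settlement may then be far from the true Pareto frontier.

Barzanti and Mastroleo \cite{BM12} call this phenomenon \emph{actual inefficiency}. They single out a \emph{weak} form of it, which is caused by confining the declarations to a model and which disappears when the model is enlarged. They find this form for two parties in perfect competition, whose utilities are convex combinations of finitely many suitable functions. Their statement is qualitative. It does not say how much is lost, nor whether a well designed method can keep the loss small when all the parties manipulate together.

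That efficient and individually rational methods can be manipulated goes back to Hurwicz \cite{Hur72}. The equilibria of the Walras and Lindahl manipulation games are studied in \cite{Tho79,OS82}, and they can be inefficient. However, efficient equilibria typically exist too. Sobel \cite{Sob81} and K{\i}br{\i}s \cite{Kib02} obtain constrained Walrasian and Lindahl allocations as equilibria of bargaining methods, by means of linear declarations. For indivisible private goods with gross substitutes valuations, Babaioff, Lucier, Nisan and Paes Leme \cite{BLNP14} show that the Walrasian mechanism has an efficient pure equilibrium, and that every pure equilibrium without overbidding keeps a quarter of the optimal welfare. They extend bounds of this kind to mechanisms which maximize the declared welfare. For public decisions, efficient equilibria are known when contribution schedules are unrestricted \cite{BW86}, and when the project is indivisible \cite{BL89,JM92}.

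The known severe failures for public projects have other sources. In \cite{MP90} the valuations are private and the number of parties grows. In \cite{SY99,DO00} the parties may stay out of the mechanism and enjoy what the others provide. We know of no earlier result in which, with a fixed number of fully informed parties, the best equilibrium of every efficient method keeps an arbitrarily small part of the surplus.

We prove such a result for the negotiation over a divisible project with convex cost. The true utility of each party is a convex combination of just two linear functions. We give the mediator every advantage: he knows the cost, he may use any efficient and individually rational method with any side messages, and he is credited with its best pure equilibrium. The fraction $e_n$ of the optimal surplus which he can guarantee to $n$ parties is
\[
e_2=0,\qquad e_3=\frac19,\qquad e_n=0\quad\mbox{for all }n\geq4 .
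\]
Equivalently, the optimal price of stability in pure strategies is $9$ for three parties and is unbounded for any other $n\geq 2$.

The two zeros have different causes. With two parties, the method cannot tell which of them has departed from an intended profile. With four or more it can, but the surplus does not suffice to give each party what that party could obtain by holding out. Three is the only number which escapes both obstacles.

Several ingredients are borrowed. Securing a payoff by a linear declaration is a standard step in the literature on manipulation games, and the resulting hold-out resembles Cournot's complementary monopolies \cite{Cou38}. Detecting a deviator among three parties is Maskin's device \cite{Mas99}. Crossing the messages of two different equilibria is the basic argument of two-person implementation \cite{MR90,DS91}. The recurrence behind the threshold $4$ is also the one behind the ratio $4$ of online bidding \cite{CKNY08}. Our proofs are self-contained, and they use no theorem of \cite{BM12}.

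In Section \ref{Sec2} we define the negotiation and state the main theorem. In Section \ref{Sec3} we build a family of costs, which Section \ref{Sec4} uses to bound all methods: Subsection \ref{Sec4.1} treats three or more parties and Subsection \ref{Sec4.2} treats two. In Section \ref{Sec5} we present the method which attains $1/9$. In Section \ref{Sec6} we examine concave true valuations, random declarations, and two ways to restore efficiency.

\section{Negotiation over a Common Project}\label{Sec2}

There are $n\geq2$ parties. A \emph{cost} is a Lipschitz, convex, nondecreasing function $C:[0,\bar q]\to\R$ with $C(0)=0$, where $\bar q>0$. A settlement consists of a size $q$ of the project and a payment $t_i$ for each party. The negotiation domain is the compact convex set
\[
\D=\Big\{(q,t)\in[0,\bar q]\times\R^n \;\Big|\; \sum_i t_i\geq C(q),\ t_i\leq\bar q\mbox{ for all }i\Big\},
\]
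and the {\it status quo} is the origin. Payments may be negative.

A \emph{valuation} is a concave function $f:[0,\bar q]\to\R$ with $f(0)=0$ and slopes in $[0,1]$. It gives party $i$ the utility $f(q)-t_i$. We write $\V$ for the set of valuations and $\Lin$ for the set of the linear ones, $f(q)=\theta q$ with $\theta\in[0,1]$. Thus $\Lin$ corresponds to the convex combinations of the two utilities $-t_i$ and $q-t_i$. Throughout, a prime on a function denotes its \emph{left} derivative.

\subsection{Efficient Methods}\label{Sec2.1}

\begin{definition}
A \emph{method} $\M$ consists of a \emph{language} $\A$ with $\Lin\subseteq\A\subseteq\V$, a nonempty set $Z$ of side messages, and a map from $(\A\times Z)^n$ to $\D$. The first component $f_i$ of the message of party $i$ is its \emph{declaration}.
\end{definition}

A settlement is \emph{improving}, or individually rational, if it gives every party a nonnegative utility. It is \emph{Pareto efficient} if no settlement is at least as good for every party and better for one.

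\begin{definition}
A method is \emph{efficient} if, at every profile of messages, its settlement is improving and Pareto efficient for the declared utilities.
\end{definition}

Unlike \cite{BM12}, we do not ask that methods be continuous or that utilities have a unique maximum on $\D$.

\begin{lemma}\label{Lem:eff}
A settlement $(q,t)$ is improving and Pareto efficient for the declarations $f_1,\dots,f_n$ if and only if
\begin{equation}\label{Eq:eff}
q\mbox{ maximizes }\sum_i f_i-C,\qquad \sum_i t_i=C(q),\qquad t_i\leq f_i(q)\mbox{ for all }i.
\end{equation}
In this case:
\begin{enumerate}
\item[(a)] if $q>0$, then $\sum_i f_i'(q)\geq C'(q)$;
\item[(b)] if $0<y\leq\bar q$ and $\sum_i f_i'(y)>C'(y)$, then $q\geq y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $V=\max(\sum_i f_i-C)\geq0$. The declared utilities add up to at most $V$ on $\D$. Every nonnegative vector with sum $V$ is attained in $\D$ at a maximizing size $q$, because the required payments satisfy $t_i\leq f_i(q)\leq\bar q$. Hence an improving settlement is Pareto efficient exactly when its declared utilities add up to $V$, which gives (\ref{Eq:eff}). Claims (a) and (b) follow from the concavity of $\sum_i f_i-C$.
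\end{proof}

We call $V$ the \emph{declared surplus}. Apart from ties, the only freedom of an efficient method is in the way it divides $V$.

\subsection{Actual Efficiency}\label{Sec2.2}

Let $v_1,\dots,v_n\in\V$ be the true valuations, which all the parties know. The \emph{true surplus} is $w=\sum_i v_i-C$, and $w^*$ denotes its maximum. We only consider true profiles with $w^*>0$. An \emph{equilibrium} is a profile of messages at which no party can increase its true utility by changing its own message. Equilibria are pure everywhere except in Subsection \ref{Sec6.2}.

\begin{definition}
The \emph{actual efficiency} $e(\M,\vec v)$ is the supremum of $w(q)/w^*$ over the sizes $q$ which $\M$ chooses at the equilibria for $\vec v$. It is $0$ if there is no equilibrium. We set
\[
e_n=\inf_{C}\ \sup_{\M\ \mathrm{efficient}}\ \inf_{\vec v\in\Lin^n} e(\M,\vec v).
\]
\end{definition}

\begin{theorem}\label{Thm:main}
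For linear true valuations and pure equilibria, $e_3=1/9$, while $e_n=0$ for $n=2$ and for every $n\geq4$. The values are the same if only strictly convex costs are considered.
\end{theorem}

The theorem follows from Corollaries \ref{Cor:four} and \ref{Cor:three} and from Theorems \ref{Thm:two} and \ref{Thm:pos}.

\begin{remark}
A method which draws a lottery over the settlements (\ref{Eq:eff}) does no better. On the interval of maximizers $C=\sum_i f_i-V$ is both convex and concave, so these settlements form a closed convex set. Replacing each lottery by its mean therefore gives an efficient method, and it leaves all linear true utilities unchanged in expectation.
\end{remark}

The next lemma describes what a party can secure under any efficient method.

\begin{lemma}\label{Lem:secure}
Consider an equilibrium of an efficient method, with declarations $f_l$, size $q$ and true utilities $U_l$. Then $U_l\geq0$ for all $l$, and $\sum_l U_l=w(q)$. Moreover, let $v_i$ be linear with slope $\theta_i$, and let $0<y\leq\bar q$ and $0\leq r\leq\theta_i$ satisfy
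\[
r+\sum_{l\neq i}f_l'(y)\geq C'(y).
\]
Then $U_i\geq(\theta_i-r)y$.
\end{lemma}

\begin{proof}
A party which declares the zero valuation pays at most $0$, so $U_l\geq0$. The sum is $w(q)$ by (\ref{Eq:eff}). For the last claim we may assume $r<\theta_i$. Let party $i$ declare the linear valuation with slope $r+\eps<\theta_i$, where $\eps>0$. By Lemma \ref{Lem:eff}(b) the new size $\hat q$ is at least $y$, and the party pays at most $(r+\eps)\hat q$. Hence $U_i\geq(\theta_i-r-\eps)y$, and we let $\eps\to0$.
\end{proof}

\section{Staircase Costs}\label{Sec3}

The costs behind Theorem \ref{Thm:main} describe a project made of successive steps. Each step is much longer than the previous one and has a much smaller margin per unit.

Fix numbers $0=a_0<a_1<\dots<a_K$ and put $b_j=a_j-a_{j-1}$. For $0<\delta\leq1/2$ let
\[
p_j=\delta^{3^j},\qquad q_0=0,\qquad q_j=q_{j-1}+\frac{b_j}{(1+\delta)p_j},\qquad \bar q=q_K .
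\]
Let $w$ be the continuous function with $w(0)=0$ whose derivative decreases linearly from $(1+2\delta)p_j$ to $p_j$ on each step $(q_{j-1},q_j]$. Since $p_{j+1}=p_j^3$ and $p_1\leq1/8$, the function $w$ is increasing and strictly concave, and its slopes are less than $1$. It satisfies
\begin{equation}\label{Eq:stair}
w(q_j)=a_j,\qquad w'(q_j)=p_j,\qquad w'(q)\leq2p_{j+1}\ \mbox{ for }q>q_j .
\end{equation}
As $\delta\to0$ with the $a_j$ fixed, we have
\begin{equation}\label{Eq:limits}
p_jq_j\to b_j,\qquad \frac{(1+q_j)\,p_{j+1}}{p_j}\to0 .
\end{equation}
Indeed $p_j/p_l\to0$ for $l<j$, and the second quantity equals $p_j^2+p_j\cdot p_jq_j$.

\begin{definition}
For $\Theta\geq1$, the \emph{staircase cost} with total value $\Theta$ is $C(q)=\Theta q-w(q)$.
\end{definition}

This cost is increasing and strictly convex. Every linear true profile whose slopes add up to $\Theta$ has true surplus $w$, with $w^*=a_K$.

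\section{Pareto Efficiency Implies Actual Inefficiency}\label{Sec4}

\subsection{Three or More Parties}\label{Sec4.1}

If the project goes beyond the $j$-th step, then each party can obtain almost the whole surplus $b_j$ of that step by understating its valuation. These $n$ claims may be incompatible.

\begin{proposition}\label{Prop:many}
Assume that $n\,b_j>a_{j+1}$ for $1\leq j<K$. Let every party have the true valuation $v_i(q)=q$, and take the staircase cost with $\Theta=n$. If $\delta$ is small enough, then $e(\M,\vec v)\leq a_1/a_K$ for every efficient method $\M$.
\end{proposition}

\begin{proof}
By (\ref{Eq:limits}) we can choose $\delta$ so that
\begin{equation}\label{Eq:claims}
n\,(p_j-2p_{j+1})\,q_j>a_{j+1}\qquad(1\leq j<K).
\end{equation}
Suppose that an equilibrium has size $q\in(q_j,q_{j+1}]$ with $1\leq j<K$. Lemma \ref{Lem:eff}(a) and (\ref{Eq:stair}) give $\sum_l f_l'(q)\geq n-2p_{j+1}$. The declarations are concave with slopes at most $1$, so for every $i$
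\[
\sum_{l\neq i}f_l'(q_j)\ \geq\ \sum_{l\neq i}f_l'(q)\ \geq\ n-1-2p_{j+1}.
\]
Since $C'(q_j)=n-p_j$, Lemma \ref{Lem:secure} applies with $y=q_j$ and $r=1-p_j+2p_{j+1}\in[0,1]$. It gives $U_i\geq(p_j-2p_{j+1})q_j$ for every $i$. But $\sum_i U_i=w(q)\leq a_{j+1}$, which contradicts (\ref{Eq:claims}). Thus every equilibrium has $q\leq q_1$, and so $w(q)\leq a_1$.
\end{proof}

\begin{corollary}\label{Cor:four}
For every $n\geq4$ and $\eps>0$ there are a strictly convex cost and a linear true profile at which every efficient method has actual efficiency less than $\eps$.
\end{corollary}

\begin{proof}
Take $a_j=2^j\sqrt j$. The square root is strictly concave, so
\[
n\,b_j\geq4b_j=2^{j+1}\big(2\sqrt j-\sqrt{j-1}\big)>2^{j+1}\sqrt{j+1}=a_{j+1}.
\]
Proposition \ref{Prop:many} applies for every $K$, and $a_1/a_K\to0$ as $K\to\infty$.
\end{proof}

\begin{corollary}\label{Cor:three}
For $n=3$ and every $\eps>0$ there are a strictly convex cost and a linear true profile at which every efficient method has actual efficiency less than $1/9+\eps$.
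\end{corollary}

\begin{proof}
Take $K=4$ and
\[
(a_1,a_2,a_3,a_4)=(1,\ \nu,\ \nu^2-\nu,\ \nu^3-2\nu^2).
\]
As $\nu$ increases to $3$ this vector tends to $(1,3,6,9)$, so its entries are increasing for $\nu<3$ close to $3$. Moreover $a_{j+1}=\nu b_j<3b_j$ for $j=1,2,3$, and Proposition \ref{Prop:many} applies.
\end{proof}

\begin{remark}
Each corollary uses a single true profile, so it holds even if the mediator knows the true valuations. Corollary \ref{Cor:four} also holds for approximate equilibria, in which each party gets at least $4/n$ of the utility of any deviation. In that case the proof gives $\sum_i U_i\geq4(p_j-2p_{j+1})q_j$, which still exceeds $a_{j+1}$ for small $\delta$.
\end{remark}

\subsection{Two Parties}\label{Sec4.2}

For two parties we use the fact that one method must serve many true profiles. A profile of messages can then be a deviation of party 1 from one equilibrium and also a deviation of party 2 from another. The method cannot deny the declared surplus to both.

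\begin{theorem}\label{Thm:two}
For $n=2$ and every $\eps>0$ there is a strictly convex cost such that every efficient method has actual efficiency less than $\eps$ at some linear true profile.
\end{theorem}

\begin{proof}
Take $a_j=\sqrt j$, with $K\geq2$ and $2/\sqrt K<\eps$. Then $1=b_1>b_2>\dots>b_K$. Put
\[
\eta=\frac15\min_{1\leq j<K}(b_j-b_{j+1}),
\]
fix an integer $N>a_K/\eta$, and let $\ell_j=(N+1)p_j$. By (\ref{Eq:limits}) we can choose $\delta$ so that $\ell_1\leq1$ and, for $1\leq j<K$,
\begin{equation}\label{Eq:small}
\frac{2(a_K+q_j)p_{j+1}}{\eta}<\frac{\eta p_j}{2},\qquad
(1-2\eta)p_jq_j\geq b_j-3\eta,\qquad
\ell_{j+1}\leq\eta p_j .
\end{equation}
Take the staircase cost with $\Theta=1$. For $x\in[0,1]$, the true slopes $(\theta_1,\theta_2)=(x,1-x)$ give the same true surplus $w$.

Suppose that an efficient method has actual efficiency at least $\eps$ at all these profiles. For each $x$ choose an equilibrium with true surplus $W(x)>a_1+\eta$, which is possible because $a_1+\eta<2<\eps a_K$. Let $U_1(x)$ and $U_2(x)$ be its true utilities. They lie in $[0,a_K]$ by Lemma \ref{Lem:secure}. We prove the following statement by downward induction on $j$.
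\begin{quote}
$(H_j)$ Every closed interval of length $\ell_j$ in $[0,1]$ contains a point $x$ with $W(x)\leq a_j+\eta$.
\end{quote}
This suffices, because $(H_1)$ contradicts the choice of the equilibria. Statement $(H_K)$ is trivial. Assume $(H_{j+1})$, and suppose that $W>a_j+\eta$ on a closed interval $I$ of length $\ell_j$.

\emph{Step 1: on $I$, the declared slopes at $q_j$ are not much below the true ones.} Fix $x\in I$, and let $(q,t)$ and $f_1,f_2$ be the settlement and the declarations of its equilibrium. From $w(q)>a_j+\eta$ and (\ref{Eq:stair}) we get $q\geq q_j+\eta/(2p_{j+1})$. The settlement is improving and $f_i$ is concave, so
\[
\theta_iq-a_K\ \leq\ t_i\ \leq\ f_i(q)\ \leq\ f_i(q_j)+f_i'(q_j)(q-q_j)\ \leq\ q_j+f_i'(q_j)\,q .
\]
Dividing by $q$ and using the first inequality of (\ref{Eq:small}), we obtain
\begin{equation}\label{Eq:slope}
f_i'(q_j)>\theta_i-\eta p_j/2\qquad(i=1,2).
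\end{equation}

\emph{Step 2: crossing two equilibria.} Let $x,\tilde x\in I$ satisfy
\begin{equation}\label{Eq:gap}
W(x)\leq a_{j+1}+\eta,\qquad (1-2\eta)p_j\leq\tilde x-x\leq(1-\eta)p_j .
\end{equation}
Let $(\hat q,\hat t)$ be the settlement when party 1 sends its equilibrium message for $x$ and party 2 sends its equilibrium message for $\tilde x$. By (\ref{Eq:slope}) the two declared slopes at $q_j$ add up to more than
\[
x+(1-\tilde x)-\eta p_j\ \geq\ 1-p_j\ =\ C'(q_j).
\]
Hence $\hat q\geq q_j$ by Lemma \ref{Lem:eff}(b). Party 1 can reach this settlement from the equilibrium for $\tilde x$, and party 2 can reach it from the equilibrium for $x$. Therefore
\[
U_1(\tilde x)+U_2(x)\geq(\tilde x\hat q-\hat t_1)+\big((1-x)\hat q-\hat t_2\big)=w(\hat q)+(\tilde x-x)\hat q .
\]
The right side is at least $a_j+(1-2\eta)p_jq_j\geq a_j+b_j-3\eta$. Subtracting $U_1(x)+U_2(x)\leq a_{j+1}+\eta$ gives
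\begin{equation}\label{Eq:incr}
U_1(\tilde x)-U_1(x)\geq b_j-b_{j+1}-4\eta\geq\eta .
\end{equation}

\emph{Step 3: iteration.} By $(H_{j+1})$ and the last inequality of (\ref{Eq:small}), every closed subinterval of $I$ of length $\eta p_j$ contains a point with $W\leq a_{j+1}+\eta$. Choose such a point $x_0$ within $\eta p_j$ of the left end of $I$. Then choose such points
\[
x_{h+1}\in[\,x_h+(1-2\eta)p_j,\ x_h+(1-\eta)p_j\,]\qquad(0\leq h<N).
\]
These intervals lie in $I$, whose length is $(N+1)p_j$. Each pair $(x_h,x_{h+1})$ satisfies (\ref{Eq:gap}), so (\ref{Eq:incr}) yields $U_1(x_N)\geq N\eta>a_K$. This is impossible, and $(H_j)$ follows.
\end{proof}

\section{An Optimal Method for Three Parties}\label{Sec5}

In this section $n=3$, the indices of the parties are read modulo $3$, and the cost and the language are arbitrary.

\begin{definition}
In the \emph{forecast method}, the side message of party $i$ is a number $z_i\in[0,1]$. This forecast \emph{involves} the parties $i$ and $i+1$. It is \emph{right} if $f_{i+1}$ is linear with slope $z_i$, and \emph{wrong} otherwise. The method chooses the largest maximizer of $\sum_i f_i-C$. It divides the declared surplus equally among the parties involved in the fewest wrong forecasts.
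\end{definition}

Each party pays its declared value minus its share, so the method is efficient by Lemma \ref{Lem:eff}. The forecast can be carried by the scale of the declared utility, written as $(1+z_i)(f_i(q)-t_i)$. The method then depends on the declared utilities alone, as in \cite{BM12}, although it is not continuous.

\begin{theorem}\label{Thm:pos}
For every cost, every language and every linear true profile of three parties, the forecast method has an equilibrium with true surplus at least $w^*/9$.
\end{theorem}

The theorem follows from Lemmas \ref{Lem:stable} and \ref{Lem:ninth}. The first gives a sufficient condition for an equilibrium, and the second finds a profile which meets it.

\subsection{Stable Understatements}\label{Sec5.1}

Let $\theta_1,\theta_2,\theta_3$ be the true slopes and let $\Theta$ be their sum, so that $w(y)=\Theta y-C(y)$. We spread a total understatement $S\in[0,\Theta]$ among the parties as evenly as possible. Namely, let $\sigma\geq0$ be the least number with $\sum_i\min(\theta_i,\sigma)=S$, and put
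\[
s_i=\min(\theta_i,\sigma),\qquad T=S-\sigma .
\]
The largest $s_i$ equals $\sigma$, so $3\sigma\geq S$ and $T$ is the sum of the other two. Both $\sigma$ and $T$ are nondecreasing functions of $S$. Since their sum is $S$, both are continuous.

Let $Q(S)$ be the largest maximizer of $w(y)-Sy$. By concavity, for $0<y\leq\bar q$,
\begin{equation}\label{Eq:Q}
Q(S)\geq y\iff w'(y)\geq S .
\end{equation}
In particular $Q$ is nonincreasing. With $q=Q(S)$, the true surplus $w(q)$ is the sum of a hidden part and a declared part,
\[
\pi=Sq\geq0,\qquad c=w(q)-Sq\geq0 .
\]
Finally, let
\[
\Pi(T)=\sup_{0<y\leq\bar q}\,(w'(y)-T)\,y .
\]
The function $\Pi$ is Lipschitz. The supremum is attained whenever it is positive, because $w'$ is bounded and, being nonincreasing and left continuous, upper semicontinuous.

\begin{definition}
The understatement $S$ is \emph{stable} if $\Pi(T)\leq\sigma q+c/3$.
\end{definition}

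\begin{lemma}\label{Lem:stable}
If $S$ is stable, then the linear declarations with slopes $\theta_i-s_i$, together with right forecasts, form an equilibrium of the forecast method. Its size is $Q(S)$.
\end{lemma}

\begin{proof}
At this profile the method maximizes $w(y)-Sy$. It chooses $q=Q(S)$, and party $i$ has true utility $s_iq+c/3$.

Suppose that party $i$ changes its message. The forecast of party $i+1$ remains right, and at least one of the two forecasts involving $i$ becomes wrong. If exactly one is wrong, some other party is involved in none. If both are wrong, party $i$ is involved in two and each other party in one. In either case $i$ receives no share of the declared surplus.

Let $f$ be its new declaration and $y$ the new size, so that its true utility is $\theta_iy-f(y)$. We may assume $y>0$. Concavity and Lemma \ref{Lem:eff}(a) give
\[
f(y)\geq f'(y)\,y\geq\Big(C'(y)-\sum_{l\neq i}(\theta_l-s_l)\Big)y .
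\]
Hence
\[
\theta_iy-f(y)\leq(w'(y)-S+s_i)\,y\leq\Pi(T)-(\sigma-s_i)y\leq\sigma q+\frac c3-(\sigma-s_i)y .
\]
This is at most $s_iq+c/3$ if $s_i=\sigma$ or if $y\geq q$. In the remaining case $s_i=\theta_i$ and $y<q$, and the utility is at most $\theta_iy\leq s_iq$.
\end{proof}

\subsection{One Ninth of the Surplus}\label{Sec5.2}

\begin{lemma}\label{Lem:ninth}
There is a stable understatement $S$ with $w(Q(S))\geq w^*/9$.
\end{lemma}

\begin{proof}
We build a sequence $0=S_0\leq S_1\leq\cdots$ in $[0,\Theta]$, which stops if it reaches a stable term. Write $q_k=Q(S_k)$, and let $\sigma_k,T_k,\pi_k,c_k$ be the other quantities attached to $S_k$. The sequence will satisfy $q_k>0$ and
\begin{equation}\label{Eq:inv}
(w'(y)-T_k)\,y\leq\sigma_kq_k\qquad\mbox{for all }y>q_k .
\end{equation}
Both properties hold for $k=0$, since $w^*>0$ and $w'$ is negative beyond $Q(0)$.

\emph{Step 1: the next term.} Suppose that $S_k$ is not stable. Then $\Pi(T_k)>\sigma_kq_k\geq0$. Let $y^*$ attain $\Pi(T_k)$, and set $S_{k+1}=w'(y^*)\leq\Theta$. By (\ref{Eq:inv}) we have $y^*\leq q_k$, so $S_{k+1}\geq S_k$ by (\ref{Eq:Q}). Also $q_{k+1}=y^*$: by (\ref{Eq:Q}) we have $q_{k+1}\geq y^*$, and a larger $y$ with $w'(y)\geq S_{k+1}>T_k$ would give a value above $\Pi(T_k)$. Thus
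\begin{equation}\label{Eq:unstable}
\Pi(T_k)=(S_{k+1}-T_k)\,q_{k+1}>\sigma_kq_k+c_k/3 .
\end{equation}
Since $T_{k+1}\geq T_k$, for $y>q_{k+1}$ we get
\[
(w'(y)-T_{k+1})\,y\leq\Pi(T_k)-(T_{k+1}-T_k)\,q_{k+1}=\sigma_{k+1}q_{k+1},
\]
which is (\ref{Eq:inv}) for $k+1$.

\emph{Step 2: two recurrences.} Put $g=(S_{k+1}-S_k)q_{k+1}$. Clearly $g\leq\pi_{k+1}$. Moreover $c_k\geq w(q_{k+1})-S_kq_{k+1}=c_{k+1}+g$, so $g\leq c_k-c_{k+1}$. The inequality in (\ref{Eq:unstable}) says that $g>\sigma_k(q_k-q_{k+1})+c_k/3$. Using $3\sigma_k\geq S_k$ and $q_k\geq q_{k+1}$, we find
\[
3g>S_k(q_k-q_{k+1})+c_k=\pi_k-\pi_{k+1}+g+c_k ,
\]
that is, $\pi_{k+1}+2g>\pi_k+c_k$. We insert each of the two upper bounds on $g$ and write $d_k=\pi_k-c_k$. This gives
\begin{align}
3\pi_{k+1}&\geq\pi_k+c_k=2\pi_k-d_k,\label{Eq:A}\\
2d_{k+1}&\geq d_k+\pi_{k+1}.\label{Eq:B}
\end{align}
Since $\pi_{k+1}\geq d_{k+1}$, inequality (\ref{Eq:B}) also shows that $d_k$ is nondecreasing.

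\emph{Step 3: every term keeps one ninth.} We have $w(q_0)=\pi_0+c_0=w^*$, and $w(q_k)\geq\pi_k\geq d_k$ for all $k$. As far as the sequence is defined, (\ref{Eq:A}) gives $\pi_1\geq w^*/3$ and $\pi_2\geq w^*/9$. Applying (\ref{Eq:B}) and (\ref{Eq:A}) alternately,
\[
6d_3\ \geq\ 3d_2+3\pi_3\ \geq\ 2d_2+2\pi_2\ \geq\ d_1+3\pi_2\ \geq\ 2\pi_1\ \geq\ \frac23\,w^* .
\]
Hence $d_k\geq d_3\geq w^*/9$ for $k\geq3$. So $w(q_k)\geq w^*/9$ for every term, and the lemma is proved if the sequence stops.

\emph{Step 4: the limit.} Otherwise $S_k$ increases to some $S$ and $q_k$ decreases to some $q$, with $w(q)\geq w^*/9$. By continuity $q$ maximizes $w(y)-Sy$. Since $Q(S)\leq q_k$ for all $k$, we get $q=Q(S)$. Passing to the limit in the equality of (\ref{Eq:unstable}) gives $\Pi(T)=(S-T)q=\sigma q$. Therefore $S$ is stable.
\end{proof}

This completes the proofs of Theorems \ref{Thm:pos} and \ref{Thm:main}.

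\begin{remark}
No guarantee is possible for \emph{all} equilibria. If $C'>1$ everywhere, then under any efficient method the zero declarations form an equilibrium with $q=0$.
\end{remark}

\section{The Role of the Hypotheses}\label{Sec6}

\subsection{Concave True Valuations}\label{Sec6.1}

The previous results hold for every language. Thus letting linear parties escape to concave declarations does not change the guarantee. If the true valuations may be concave as well, then the exception of three parties disappears.

\begin{theorem}\label{Thm:concave}
For every $n\geq2$ and $\eps>0$ there is a cost such that every efficient method with language $\V$ has actual efficiency less than $\eps$ at some true profile in $\V^n$.
\end{theorem}

\begin{proof}
By Theorem \ref{Thm:main} only $n=3$ remains. For $\bar q\geq2$ take
\[
C(q)=2q-\min(q,1),\qquad v_1(q)=\tfrac15\ln(1+q),\qquad v_2(q)=v_3(q)=q .
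\]
Then $w(q)=v_1(q)+\min(q,1)$, and $w^*\to\infty$ as $\bar q\to\infty$. So it suffices to show that every equilibrium has $q<2$.

Suppose that $q\geq2$. Then $\sum_l f_l'(q)\geq2$, so any two declared slopes at $1$ add up to at least $1=C'(1)$. Lemma \ref{Lem:secure}, with $y=1$ and $r=0$, gives $U_2\geq1$ and $U_3\geq1$.

Now let $y=q/4$. For $i=2,3$ we have $q-U_i=t_i\leq f_i(q)\leq y+3y\,f_i'(y)$. Hence the number $r=2-f_2'(y)-f_3'(y)\geq0$ satisfies
\[
r\ \leq\ \frac{U_2+U_3}{3y}\ \leq\ \frac{1+q/5}{3q/4}\ <\ 1 .
\]
Let party 1 declare the valuation $x\mapsto(r+\gamma)\min(x,y)$, with a small $\gamma>0$. By Lemma \ref{Lem:eff}(b) the new size is at least $y$, and the party pays at most $(r+\gamma)y$. Letting $\gamma\to0$ we get $U_1\geq v_1(y)-(U_2+U_3)/3$, and so
\[
w(q)=U_1+U_2+U_3\geq v_1(y)+\tfrac23(U_2+U_3)\geq v_1(y)+\tfrac43 .
\]
But $w(q)\leq v_1(y)+\frac15\ln4+1$, and $\frac15\ln4<\frac13$. This is a contradiction.
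\end{proof}

\subsection{Random Declarations}\label{Sec6.2}

A \emph{coarse correlated equilibrium} is a distribution over profiles of messages under which no party gains in expectation by sending a fixed message instead. All the expectations involved are required to exist. Mixed Nash equilibria are a special case. For this wider notion, a plain free-riding argument shows that the actual efficiency can be exponentially small in $n$.

\begin{theorem}\label{Thm:cce}
Let $v_i(q)=q$ for all $i$, let $\bar q=e^n-1$, and let $C(q)=\int_0^q\ln(1+y)\,dy$. In every coarse correlated equilibrium of every efficient method,
\[
\frac{\E[w(q)]}{w^*}\leq\frac{n\,e^{\sqrt{3n}}}{e^n-n-1}.
\]
\end{theorem}

\begin{proof}
Write $z=\ln(1+q)\in[0,n]$. Then $w(q)=(n+1-z)e^z-n-1$ and $w^*=e^n-n-1$.

Fix a profile of messages with $q>0$. By Lemma \ref{Lem:eff}(a) there are numbers $0\leq r_l\leq f_l'(q)$ with sum $z$. Suppose that party $i$ sends the zero valuation instead, with a fixed side message. At every $y$ with $0<y<e^{z-r_i}-1$, the other declared slopes add up to at least $z-r_i>C'(y)$. So the new size is at least $e^{z-r_i}-1$, and party $i$ pays at most $0$. By convexity, the utilities of these $n$ deviations add up to at least $ne^{z-z/n}-n$. This is also true when $q=0$.

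Adding the $n$ equilibrium conditions, we obtain
\[
\E\big[(n+1-z)e^z\big]\geq\E\big[ne^{-z/n}e^z\big].
\]
Since $e^{-x}\geq1-x+x^2/3$ on $[0,1]$, it follows that $\E[z^2e^z]\leq3n\,\E[e^z]$. The function $x\ln^2x$ is convex on $[1,\infty)$, so Jensen's inequality gives $(\ln\E[e^z])^2\leq3n$. Finally $w(q)\leq nq\leq ne^z$.
\end{proof}

\subsection{Restoring Efficiency}\label{Sec6.3}

The loss in Theorem \ref{Thm:main} needs both the efficiency of the method and the restriction on the declarations. We record this with two standard constructions: a unanimity game, and Kaneko's sharing by ratios \cite{Kan77}.

\begin{proposition}\label{Prop:restore}
Fix $n\geq2$ and a cost. In each of the following cases, some method has an equilibrium with true surplus $w^*$ at every linear true profile.
\begin{enumerate}
\item The method must be improving for the declarations, but it need not be Pareto efficient for them.
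\item The method must be efficient, but party $i$ may also declare the utilities $\alpha\sum_l t_l-t_i$ with $\alpha\in[0,1]$.
\end{enumerate}
\end{proposition}

\begin{proof}
In both cases the side message is a draft settlement. Let $q^*$ maximize $w$, put $\alpha_i=\theta_i/\sum_l\theta_l$, and consider the draft with size $q^*$ and payments $\alpha_iC(q^*)\leq\theta_iq^*$. It lies in $\D$ and gives party $i$ the true utility $\alpha_iw^*\geq0$.

In the first case, the method adopts a unanimous draft if it is improving for the declarations, and otherwise it keeps the {\it status quo}. Let all the parties be truthful and send the draft above. A deviation yields either the same settlement or the {\it status quo}.

In the second case, the method adopts a unanimous draft if it is improving and Pareto efficient for the declarations. Otherwise it maximizes the sum of the declared utilities over the improving settlements. Let each party $i$ declare $\alpha_i\sum_l t_l-t_i$ and send the draft above. The declared utilities vanish at the draft and have sum zero everywhere, so the draft is adopted. After a deviation of party $i$, the settlement $(y,t)$ still satisfies $t_k\leq\alpha_k\sum_l t_l$ for all $k\neq i$. Hence $t_i\geq\alpha_i\sum_l t_l\geq\alpha_iC(y)$, and the true utility of $i$ is at most $\alpha_iw(y)\leq\alpha_iw^*$.
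\end{proof}

The second case shows that the inefficiency is weak in the spirit of \cite{BM12}. It disappears once the parties can declare a concern for the total payment, which none of them has.

\section{Conclusions}

We measured the weak actual inefficiency of \cite{BM12} at the equilibria of a negotiation over a common project. With linear true valuations and pure equilibria, an efficient method can guarantee a positive part of the true surplus only to three parties, and that part is exactly one ninth. With concave true and declared valuations it cannot guarantee a positive part to any number $n\geq2$ of parties. In this setting, requiring efficiency at every declared profile can cost almost all of the true gains.

Two questions remain open. For mixed equilibria, Theorem \ref{Thm:cce} does not decide whether the guarantee is positive for a fixed $n$. For three parties and strictly convex costs, we do not know whether a continuous method can attain $1/9$, or any positive constant.

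\end{document}
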